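\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Sharp Bounds on the Conditioning of Hybrid Variational Data Assimilation with Gaussian Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid variational data assimilation uses a background error covariance that combines a climatological matrix with the sample covariance of $m$ ensemble members. Shataer, Lawless and Nichols bounded the condition number of the resulting Hessian by the extreme eigenvalues of its components, but their upper and lower bounds can be arbitrarily far apart. We obtain matching bounds when the members are independent Gaussian vectors, no localisation is applied, and the linearised observation operator is fixed. After the control variable transformation, the condition number agrees with an explicit deterministic quantity, with high probability, to relative error $O(m^{-1/2})$. Without preconditioning the relative error is $O(\sqrt{\ell/m})$ for $m\gg\ell$, where $\ell\ge1$ bounds the expected ensemble part of the covariance relative to the climatological part. The constants are absolute, so the state dimension and the number of observations may be arbitrarily large compared with $m$. The order $m^{-1/2}$ is optimal, and some dependence on $\ell$ is unavoidable. The proofs rest on a sharp estimate of the number of Gaussian rank-one updates needed to change the inertia of a symmetric matrix.
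\end{abstract}

\section{Introduction}

Variational data assimilation estimates the state of a system, such as the atmosphere, by fitting a prior forecast and a set of observations in the least-squares sense. The four-dimensional scheme (4D-Var) is solved as a sequence of large linear problems. The condition number of their Hessian controls the sensitivity of the solution and the standard convergence estimate for the conjugate gradient method. In Hybrid 4D-Var the prior error covariance is $B=(1-\beta)B_0+\beta P_f$, where $B_0$ is climatological and $P_f$ is the sample covariance of an ensemble \cite{bannister}. The ensemble size $m$ is usually far below the state dimension $n$, so $P_f$ is singular and far from its expectation.

Bounds for a static covariance were established by Haben et al.\ \cite{haben} and developed by Tabeart et al.\ \cite{tabeart18,tabeart22} and Goux et al.\ \cite{goux}. Shataer, Lawless and Nichols \cite{sln} treated the hybrid problem, with and without the Control Variable Transformation (CVT), and tested their bounds on Gaussian ensembles. They report that the lower bounds are uninformative, and that the bounds do not account for the number of observations, their placement, or the ensemble size.

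In this paper we determine both condition numbers to leading order for the ensemble model used in those experiments. The members are independent Gaussian vectors with a positive definite covariance $B_1$, the matrix $P_f$ is not localised, and the observation term does not depend on the ensemble. We define three deterministic numbers $u,v,w$ by scalar variational formulas. We then prove that, with probability at least $1-Ce^{-ct}$,
\[
\kappa(S_{4D})=\Big(1+O\big(t\sqrt{\ell/m}\big)\Big)\frac vu,
\qquad
\kappa(S_{P4D})=1+\Big(1+O\big(t/\sqrt m\big)\Big)w,
\]
each formula holding whenever its error term is small. Here $S_{4D}$ and $S_{P4D}$ are the unpreconditioned and preconditioned Hessians, $\ell=\max\{1,\beta\lambda_1(B_0^{-1}B_1)/(1-\beta)\}$, and the first formula requires $0<\beta<1$. All constants are absolute. The precise statements are Theorems \ref{thm:main} and \ref{thm:cvt}. Theorem \ref{thm:sandwich} gives two-sided bounds for $S_{4D}$ with no condition on $\ell$.

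The closest results lie in random matrix theory. Local laws locate the extreme eigenvalues of sample covariance matrices very accurately, under regularity assumptions on the spectrum and restrictions on the dimensions \cite{knowles,ma}. Han \cite{han} studies dimension-free bounds for the norm of the sampling error. The general two-sided estimate of Bandeira et al.\ \cite[Theorem 2.5]{bcsh} applies to the preconditioned Hessian, where it gives a relative error $O(m^{-1/4}\log^{3/4}(n+m))$. For this model, Theorem \ref{thm:cvt} removes the dimension and reaches the optimal power of $m$. The unpreconditioned Hessian calls for relative accuracy at both ends of a very wide spectrum, which additive estimates of this kind do not directly supply.

Our method draws on several earlier ideas. The function whose extrema we follow comes from the Marchenko--Pastur equation, and the relation between its critical points and spectral edges is classical \cite{choi}. Following a resolvent trace through rank-one updates is the barrier method of Batson, Spielman and Srivastava \cite{bss}, applied to sample covariances in \cite{sv,chafai}. Cheng and Montanari \cite{cheng} use a related martingale to obtain dimension-free estimates for ridge regression. The additional step here is to optimise the barrier after every update and to bound what the optimisation gains. This controls the process from both sides.

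Section 2 formulates the problem. Section 3 reviews what spectra alone can give, proves the result on rank-one updates, and applies it to the two Hessians. Section 4 contains analytic case studies, including the optimality of the error terms. Section 5 is a summary.

\section{Problem Formulation}

\subsection{The Hessian Matrices}

Let $\hat H$ be the linearised operator taking the initial state in $\mathbb R^n$ to all observations in the window. Let $\hat R$ be their error covariance, and put $K=\hat H^T\hat R^{-1}\hat H$. We use only that $K$ is positive semidefinite, so 3D-Var is included. We assume that $B_0$ is positive definite. For members $x_1,\dots,x_m$ with mean $\bar x$, let
\[
X_f=(m-1)^{-1/2}[x_1-\bar x,\dots,x_m-\bar x],\qquad P_f=X_fX_f^T.
\]
The CVT uses the factor $U_h=[\sqrt{1-\beta}\,B_0^{1/2}\ \ \sqrt\beta\,X_f]$, which satisfies $U_hU_h^T=B$. The Hessians of the incremental problem before and after the CVT are \cite{sln}
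\[
S_{4D}=B^{-1}+K\quad(\beta<1),\qquad S_{P4D}=I_{n+m}+U_h^TKU_h.
\]

\begin{notation}
Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\kappa$ is the ratio of the largest to the smallest. The number of positive eigenvalues of a symmetric matrix $W$ is $n_+(W)$. We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants, which may change from line to line.
\end{notation}

Since $U_h^TKU_h$ is singular and has the same nonzero eigenvalues as $BK$,
\begin{equation}\label{eq:kp}
\kappa(S_{P4D})=1+\lambda_1(BK).
\end{equation}

\subsection{The Ensemble Model}

\begin{assumption}\label{ass}
The $m\ge2$ members are independent Gaussian vectors with a common mean and a common positive definite covariance $B_1$. The matrices $B_0$, $B_1$ and $K$ are deterministic.
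\end{assumption}

\begin{notation}
We write
\[
r=m-1,\quad A=(1-\beta)B_0,\quad \Sigma=\frac{\beta}{r}B_1,\quad B(s)=A+s\Sigma,\quad S(s)=B(s)^{-1}+K.
\]
For $0<t\le\sqrt r/2$ we put $r_\pm=r\pm t\sqrt r$.
\end{notation}

Under Assumption \ref{ass}, $rP_f$ is a Wishart matrix with $r$ degrees of freedom. Thus
\begin{equation}\label{eq:model}
B=A+\Sigma^{1/2}\Big(\sum_{j=1}^r g_jg_j^T\Big)\Sigma^{1/2}
\end{equation}
with independent standard Gaussian vectors $g_j$. Note that $\E B=B(r)$. Other values of $s$ inflate or deflate the expected ensemble part.

\section{Theory of the Conditioning with a Sampled Ensemble}

\subsection{Eigenvalues of the Components and Conditioning}

In this subsection $P_f$ is any positive semidefinite matrix and $0\le\beta<1$. Put $a_i=\lambda_i(A)$, $f_i=\beta\lambda_i(P_f)$ and $k_i=\lambda_i(K)$. For singular $P_f$ and $K$, Theorems 4 and 6 of \cite{sln} give
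\begin{gather}
\max\Big[\frac{a_n}{a_1+f_1}+a_nk_1,\ \Big(\frac{\Gamma}{\Gamma'}+\Gamma k_1\Big)^{-1}\Big]\le\kappa(S_{4D})\le(a_1+f_1)\Big(\frac1{a_n}+k_1\Big),\label{eq:old1}\\
\kappa(S_{P4D})\le1+k_1(a_1+f_1),\label{eq:old2}
\end{gather}
where $\Gamma$ and $\Gamma'$ are the smaller and the larger of $a_1$ and $a_n+f_1$. Their Theorem 5 states that
\begin{equation}\label{eq:old3}
1+k_1\max\big[a_n,\sqrt{a_nf_1}\big]\le\kappa(S_{P4D})\le1+k_1\big(\max[a_1,f_1]+\sqrt{a_1f_1}\big).
\end{equation}
The following elementary consequence of Weyl's inequalities \cite{hj} refines these bounds and shows their limits.

\begin{proposition}\label{prop}
Let $b_i^-=\max_{j+l=n+i}(a_j+f_l)$ and $b_i^+=\min_{j+l=i+1}(a_j+f_l)$. Then
\begin{gather*}
\frac{\max_i(k_i+1/b_i^+)}{\min_i(k_i+1/b_i^-)}\le\kappa(S_{4D})\le\frac{k_1+1/b_n^-}{k_n+1/b_1^+},\\
1+\max_ik_ib^-_{n+1-i}\le\kappa(S_{P4D})\le1+k_1b_1^+.
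\end{gather*}
Each upper bound is attained for any prescribed spectra. If $\operatorname{rank}K+\operatorname{rank}P_f\le n$, the last lower bound is also attained and equals $1+\max_ik_ia_{n+1-i}$.
\end{proposition}

\begin{proof}
Weyl's inequalities give $b_i^-\le\lambda_i(B)\le b_i^+$ and
\[
k_n+\frac1{\lambda_1(B)}\le\lambda_n(S_{4D})\le k_i+\frac1{\lambda_i(B)}\le\lambda_1(S_{4D})\le k_1+\frac1{\lambda_n(B)}.
\]
Next, $\lambda_1(BK)=\max_{x\ne0}x^TKx/x^TB^{-1}x\le k_1\lambda_1(B)$. The span of the first $i$ eigenvectors of $K$ meets that of the first $n+1-i$ eigenvectors of $B$ in a nonzero vector. Hence $\lambda_1(BK)\ge k_i\lambda_{n+1-i}(B)$, and the bounds follow.

For equality, take all matrices diagonal, with the entries of $A$ and $P_f$ decreasing. Decreasing entries of $K$ attain the second upper bound, and increasing entries attain the first. In the latter arrangement the rank condition gives $P_fK=0$, so $\lambda_1(BK)=\max_ik_ia_{n+1-i}$. As $b_j^-\ge a_j$, the last lower bound is then attained.
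\end{proof}

Taking $i=1$ and $i=n$ shows that the first lower bound is at least that of \eqref{eq:old1}. The upper bounds in \eqref{eq:old1} and \eqref{eq:old2} cannot be lowered using the three spectra, and the upper bound in \eqref{eq:old3} is never below that in \eqref{eq:old2}. The term $\sqrt{a_nf_1}$ in \eqref{eq:old3} is not valid in general, since in the last example $\kappa(S_{P4D})$ is independent of $f_1$. To close the gap we must therefore use the relative position of the eigenvectors.

\subsection{Inertia under Gaussian Rank-One Updates}

Let $W$ be a nonsingular symmetric $d\times d$ matrix with eigenvalues $\mu_i$, at least one of them positive. Let $\mu_-$ and $\mu_+$ be its smallest and largest positive eigenvalues. For independent $g_j\sim\mathcal N(0,I_d)$, the matrices $W_k=W-\sum_{j\le k}g_jg_j^T$ are almost surely nonsingular, and $n_+(W_k)$ is nonincreasing in $k$.

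\begin{definition}
The first and last crossing times are
\[
\tau_-=\min\{k:n_+(W_k)<n_+(W)\},\qquad \tau_+=\min\{k:n_+(W_k)=0\}.
\]
Let $J_-=(0,\mu_-)$, $J_+=(\mu_+,\infty)$ and $Y_s=s(W-sI)^{-1}$. We define
\[
F_W(s)=s-\tr Y_s=s+\sum_i\frac{s}{s-\mu_i},\qquad \Phi_-=\sup_{J_-}F_W,\qquad \Phi_+=\inf_{J_+}F_W.
\]
\end{definition}

We shall show that $\tau_\pm=\Phi_\pm+O(1+\sqrt{\Phi_\pm})$ with high probability, by proving that each update lowers $\Phi_\pm$ by about one on average. We treat the two signs together and write $\tau,J,\Phi$, or $J(W),\Phi(W)$ when the matrix must be shown.

\begin{lemma}\label{lem:shape}
On $J_-$ the function $F_W$ is concave, with limits $0$ and $-\infty$ at the left and right ends. On $J_+$ it is a convex function of $1/s$, exceeds $1$, and tends to $+\infty$ at both ends. If $\Phi>0$, the extremum is attained at some $s_0\in J$, and $Y=Y_{s_0}$ satisfies $\|Y\|_F^2=\Phi$. If $\Phi\ge1$, $s\in J$ and $|F_W(s)-\Phi|\le\varepsilon\le\sqrt\Phi$, then
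\begin{equation}\label{eq:stab}
\|Y_s-Y\|_F^2\le4\varepsilon\sqrt\Phi.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_i(s)=s/(\mu_i-s)$. On $J_-$ we have $1+y_i=\mu_i/(\mu_i-s)>0$ and $y_i''=2\mu_i/(\mu_i-s)^3>0$. On $J_+$, with $\omega=1/s$, we have $F_W=1/\omega+\sum_i(1-\omega\mu_i)^{-1}$. Every term is positive and convex in $\omega$, and the term belonging to $\mu_+$ exceeds $1$. The limits are immediate. Since $sy_i'=y_i+y_i^2$, stationarity at $s_0$ reads $s_0=\tr Y+\tr Y^2$. Hence $\Phi=\tr Y^2$.

By stationarity again, $|F_W(s)-\Phi|$ is the sum of the first-order Taylor remainders of these convex terms. On $J_-$, direct calculation gives
\[
y_i(s)-y_i(s_0)-(s-s_0)y_i'(s_0)=\frac{(y_i(s)-y_i(s_0))^2}{1+y_i(s)}.
\]
On $J_+$, the remainder of $(1-\omega\mu_i)^{-1}=-y_i$ in the variable $\omega$ is $(y_i(s)-y_i(s_0))^2/|y_i(s)|$, and that of $1/\omega$ is nonnegative. In both cases $q=\|Y_s-Y\|_F$ satisfies
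\[
q^2\le\varepsilon(1+\|Y_s\|_F)\le\varepsilon(2\sqrt\Phi+q).
\]
If $q>2\sqrt\Phi$, this gives $q<2\varepsilon\le2\sqrt\Phi$, a contradiction. So $q\le2\sqrt\Phi$, and \eqref{eq:stab} follows.
\end{proof}

\begin{notation}
We set $\Phi_k=\Phi(W_k)$ for $k<\tau$, and $\Phi_k=0$ for $k\ge\tau$.
\end{notation}

Given $g_1,\dots,g_k$ with $k<\tau$, the remaining time $\tau-k$ is the crossing time of the process started at $W_k$. It is therefore enough to study one step.

\begin{lemma}\label{lem:update}
The sequence $\Phi_k$ is nonnegative and nonincreasing. Let $g=g_1$, let $s\in J$, and suppose that $D(s):=s-g^TY_sg>0$. Then $W_1-sI$ has the same inertia as $W-sI$, and
\begin{equation}\label{eq:update}
F_{W_1}(s)=F_W(s)-\frac{|Y_sg|^2}{D(s)}.
\end{equation}
\end{lemma}

\begin{proof}
Nonnegativity follows from Lemma \ref{lem:shape}. Suppose that $\tau>1$. Since $\lambda_i(W_1)\le\lambda_i(W)$, we have $J(W_1)\subset J(W)$ for the minus sign and $J(W)\subset J(W_1)$ for the plus sign. For $s$ in the smaller interval, $\lambda_i(W_1)$ and $\lambda_i(W)$ lie on the same side of $s$. On each side $s/(s-\mu)$ increases with $\mu$. Thus $F_{W_1}\le F_W$ on that interval, and $\Phi_1\le\Phi$.

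If $D(s)>0$, then $\det(W-sI-\theta gg^T)=\det(W-sI)(1-\theta g^TY_sg/s)$ does not vanish for $0\le\theta\le1$, so the inertia is unchanged. The Sherman--Morrison formula gives \eqref{eq:update}.
\end{proof}

The next lemma is the main step. We use the standard estimate
\begin{equation}\label{eq:hw}
\PP\big(|g^TZg-\tr Z|>4x\|Z\|_F\big)\le3e^{-x}
\end{equation}
for symmetric $Z$. It follows from Markov's inequality, because $\log\E e^{\alpha(g^TZg-\tr Z)}\le2\alpha^2\|Z\|_F^2$ for $|\alpha|\le1/(4\|Z\|_F)$.

\begin{lemma}\label{lem:step}
There are positive absolute constants $L,c_1,C_1$ with the following property. If $\Phi\ge L$ and $|\alpha|\le c_1/\sqrt\Phi$, then the decrement $\xi=\Phi-\Phi_1$ satisfies
\[
\big|\log\E e^{\alpha\xi}-\alpha\big|\le C_1|\alpha|/\sqrt\Phi.
\]
\end{lemma}

\begin{proof}
Put $V=|Yg|^2$, so that $\E V=\Phi$ and $\E V^2\le3\Phi^2$. Let $x_0=\sqrt\Phi/200$, fix $1\le x\le x_0$, and set $\varepsilon=(200x)^2/\sqrt\Phi\le\sqrt\Phi$. We first show that, with probability at least $1-30e^{-x}$,
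\begin{equation}\label{eq:good}
|\xi-V/\Phi|\le5\varepsilon\qquad\text{and}\qquad\xi\le1005x.
\end{equation}

By Lemma \ref{lem:shape} there are points $s_{-2}<s_0<s_2$ in $J$ with $|F_W(s_{\pm2})-\Phi|=\varepsilon$. Let $s_{\pm1}$ be the midpoint of $s_0$ and $s_{\pm2}$, taken in the variable $s$ on $J_-$ and in the variable $1/s$ on $J_+$. At all five points $|F_W(s_j)-\Phi|\le\varepsilon$. By \eqref{eq:stab}, the commuting matrices $Y_j=Y_{s_j}$ satisfy
\[
\|Y_j-Y\|_F\le400x\le2\sqrt\Phi,\qquad\|Y_j\|_F\le3\sqrt\Phi.
\]
Consequently $|\tr(Y_j^2-Y^2)|$ and $\|Y_j^2-Y^2\|_F$ are at most $1600x\sqrt\Phi$.

Apply \eqref{eq:hw} to $Y^2$, to the five matrices $Y_j$, and to the four matrices $Y_j^2-Y^2$ with $j\ne0$. Note that $D(s_j)=F_W(s_j)-(g^TY_jg-\tr Y_j)$. With probability at least $1-30e^{-x}$ we obtain, for all $j$,
\[
V\le5x\Phi,\qquad\big||Y_jg|^2-V\big|\le8000x^2\sqrt\Phi,\qquad|D(s_j)-\Phi|\le13x\sqrt\Phi\le\Phi/2.
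\]
On this event \eqref{eq:update} applies and gives
\begin{equation}\label{eq:five}
\Big|F_{W_1}(s_j)-F_W(s_j)+\frac V\Phi\Big|\le\frac{(16000+130)x^2}{\sqrt\Phi}<\frac\varepsilon2.
\end{equation}

Consider the minus sign. Lemma \ref{lem:update} gives $n_+(W_1-s_jI)=n_+(W)$, so $\tau>1$ and all $s_j$ lie in $J(W_1)$. By \eqref{eq:five}, $F_{W_1}(s_{\pm2})<F_{W_1}(s_0)$. The concave function $F_{W_1}$ therefore has its maximum in $[s_{-2},s_2]$. Its five values lie within $3\varepsilon/2$ of $\Phi-V/\Phi$, and hence within $3\varepsilon$ of each other. A concave function lies below the extension of each chord, so $F_{W_1}\le F_{W_1}(s_{\pm1})+3\varepsilon$ between $s_0$ and $s_{\pm2}$. Thus $|\Phi_1-\Phi+V/\Phi|\le5\varepsilon$.

For the plus sign, \eqref{eq:five} gives $F_{W_1}(s_{\pm2})>F_{W_1}(s_0)$. If $W_1$ had no positive eigenvalue, $F_{W_1}$ would be increasing on $(0,\infty)$. So again $\tau>1$ and all $s_j$ lie in $J(W_1)$. The preceding argument now applies to $-F_{W_1}$ as a function of $1/s$. For both signs $\xi\le5x+5\varepsilon\le1005x$, which proves \eqref{eq:good}.

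Take $c_1=1/400$ and $L$ large. We integrate the tail bounds \eqref{eq:good} over $1\le x\le x_0$. On the exceptional event for $x=x_0$ we use $0\le\xi\le\Phi$ and, for the term $V/\Phi$, the Cauchy--Schwarz inequality. This gives
\begin{align*}
|\E\xi-1|&\le\E|\xi-V/\Phi|\le C/\sqrt\Phi+(\Phi+\sqrt3)(30e^{-x_0})^{1/2}\le C/\sqrt\Phi,\\
\E\,\xi^2e^{|\alpha|\xi}&\le C+30\Phi^2e^{c_1\sqrt\Phi-x_0}\le C.
\end{align*}
By Taylor's formula, $|\E e^{\alpha\xi}-1-\alpha|\le C|\alpha|/\sqrt\Phi+C\alpha^2\le C|\alpha|/\sqrt\Phi$. Taking logarithms completes the proof.
\end{proof}

A separate argument is needed once $\Phi$ is bounded.

\begin{lemma}\label{lem:end}
For every $L>0$ there are $k_0$ and $p_0>0$, depending only on $L$, such that $\Phi\le L$ implies $\PP(\tau\le k_0)\ge p_0$.
\end{lemma}

\begin{proof}
For the plus sign $Y$ is negative definite, so $D(s_0)$ is positive. Its mean is $\Phi$. The Paley--Zygmund inequality gives $\PP(|Yg|^2\ge\Phi/2)\ge1/12$, and Markov's inequality gives $\PP(D(s_0)>24\Phi)\le1/24$. By \eqref{eq:update}, with probability at least $1/24$ a step either ends the process or lowers $\Phi$ by at least $1/48$. As $\Phi_k>1$ for $k<\tau$, we may take $k_0=\lceil48L\rceil$ and $p_0=24^{-k_0}$.

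For the minus sign, we claim that there are numbers $\rho_i>0$, with $\rho_i\ge1$ when $\mu_i>0$, such that
\[
\sum_i\rho_i^2/\mu_i\ge1,\qquad\sum_i(\rho_i-1)^2\le L.
\]
If $\Phi>0$, take $\rho_i=1+y_i(s_0)$. The first sum is then $1$ because $F_W'(s_0)=0$, and the second is $\Phi$. If $\Phi=0$, take $\rho_i=1$ and use $F_W'(0)\le0$.

Work in an orthonormal eigenbasis of $W$. The set $\mathcal I=\{i:\rho_i<1/2\}$ has at most $4L$ elements, all with $\mu_i<0$. Let $k=|\mathcal I|+1$ and $G=[g_1,\dots,g_k]$. The two Schur complements of $\left(\begin{smallmatrix}W&G\\G^T&I\end{smallmatrix}\right)$ give
\[
n_+(W)+n_+(I-G^TW^{-1}G)=k+n_+(W_k).
\]
Thus $\tau\le k$ as soon as $(Gz)^TW^{-1}Gz\ge1$ for some unit vector $z$. Choose $z$ orthogonal to the rows of $G$ indexed by $\mathcal I$, as a measurable function of those rows. Then $h=Gz$ vanishes on $\mathcal I$ and has independent standard Gaussian coordinates elsewhere. It remains to bound from below the probability of $\mathcal E=\{\sum_{i\notin\mathcal I}h_i^2/\mu_i\ge1\}$.

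Let $\mathbb Q$ be the law under which these coordinates are independent with $h_i\sim\mathcal N(0,\rho_i^2)$. Under $\mathbb Q$ the sum has mean at least $1$. A nonzero centred Gaussian quadratic form $Z$ satisfies $\E Z^4\le15(\E Z^2)^2$, so H\"older's inequality shows that it is positive with probability at least
\[
\frac{(\E|Z|)^2}{4\E Z^2}\ge\frac{(\E Z^2)^2}{4\E Z^4}\ge\frac1{60}.
\]
Hence $\mathbb Q(\mathcal E)\ge1/60$. Since $\rho_i\ge1/2$ outside $\mathcal I$, the relative entropy of $\mathbb Q$ with respect to the standard Gaussian law is
\[
\sum_{i\notin\mathcal I}\Big(\frac{\rho_i^2-1}2-\log\rho_i\Big)\le\frac52\sum_i(\rho_i-1)^2\le\frac{5L}2.
\]
Restricting both laws to $\{\mathcal E,\mathcal E^c\}$ does not increase relative entropy. Therefore $\mathbb Q(\mathcal E)\log(1/\PP(\mathcal E))\le5L/2+\log2$, which is the required bound.
\end{proof}

\begin{theorem}\label{thm:cross}
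For every nonsingular symmetric matrix $W$ with a positive eigenvalue, for either sign, and for every $t\ge0$,
\[
\PP\big(|\tau_\pm-\Phi_\pm|\ge t(1+\sqrt{\Phi_\pm})\big)\le Ce^{-ct}.
\]
\end{theorem}

\begin{proof}
Enlarge the constant in Lemma \ref{lem:step} so that $L\ge(4C_1)^2$, and let $\sigma=\min\{k:\Phi_k<L\}\le\tau$. Suppose first that $\Phi\ge L$. Put $\alpha=c_1/(2\sqrt\Phi)$ and $\psi_{1}(x)=x+4C_1\sqrt x$, $\psi_{2}(x)=x-4C_1\sqrt x$. For $k<\sigma$, let $\eta=C_1/\sqrt{\Phi_k}\le1/4$ and $\xi=\Phi_k-\Phi_{k+1}$. Since $\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}}\ge\xi/(2\sqrt{\Phi_k})$,
\[
\psi_1(\Phi_k)-\psi_1(\Phi_{k+1})\ge(1+2\eta)\xi,\qquad\psi_2(\Phi_k)-\psi_2(\Phi_{k+1})\le(1-2\eta)\xi.
\]
As $\Phi_k\le\Phi$, Lemma \ref{lem:step} applies conditionally on $g_1,\dots,g_k$ and gives
\begin{align*}
\log\E e^{-\alpha(1+2\eta)\xi}&\le-\alpha(1+2\eta)(1-\eta)\le-\alpha,\\
\log\E e^{\alpha(1-2\eta)\xi}&\le\alpha(1-2\eta)(1+\eta)\le\alpha.
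\end{align*}
Therefore $e^{\alpha(\psi_1(\Phi_k)+k)}$ and $e^{-\alpha(\psi_2(\Phi_k)+k)}$, stopped at $\sigma$, are supermartingales.

Because $\psi_1\ge0$, the first gives $\E e^{\alpha(\sigma-\Phi)}\le e^{2c_1C_1}$. In particular $\sigma$ is finite almost surely. Because $\psi_2(\Phi_\sigma)\le L$, the second and Fatou's lemma give $\E e^{\alpha(\Phi-\sigma)}\le e^{2c_1C_1+\alpha L}\le C$. Hence $\PP(|\sigma-\Phi|\ge t(1+\sqrt\Phi))\le Ce^{-ct}$. This also holds if $\Phi<L$, when $\sigma=0$.

Finally, $\Phi_k<L$ for all $k\ge\sigma$. Applying Lemma \ref{lem:end} to successive blocks of $k_0$ steps gives $\PP(\tau-\sigma>jk_0)\le(1-p_0)^j$. The two estimates together prove the theorem.
\end{proof}

The form of this result resembles the phase transition for convex cones in \cite{almt}, although here $W$ may have any signature. If $\Phi\ge r_+$ or $\Phi\le r_-$, then $|\Phi-r|\ge t(1+\sqrt\Phi)/3$. We therefore have
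\begin{equation}\label{eq:use}
\Phi\ge r_+\ \Rightarrow\ \PP(\tau\le r)\le Ce^{-ct},\qquad\Phi\le r_-\ \Rightarrow\ \PP(\tau>r)\le Ce^{-ct}.
\end{equation}

\subsection{Conditioning of the Unpreconditioned Hessian}

Throughout this subsection $0<\beta<1$.

\begin{definition}\label{def:uv}
For $s>0$ and real $z$ outside the spectrum of $S(s)$, let
\[
F(s,z)=s+s\tr\Big[\Sigma(K-zI)\big(I+B(s)(K-zI)\big)^{-1}\Big].
\]
For $\nu>0$, let $u(\nu)=\sup\mathcal U_\nu$ and $v(\nu)=\inf\mathcal V_\nu$, where
\begin{align*}
\mathcal U_\nu&=\{z:\ z<\lambda_n(S(s))\text{ and }F(s,z)>\nu\text{ for some }s>0\},\\
\mathcal V_\nu&=\{z:\ z>\lambda_1(S(s))\text{ and }F(s,z)<\nu\text{ for some }s>0\}.
\end{align*}
\end{definition}

Both sets are open. The first contains $0$, because $F(s,0)\ge s$, and is bounded above by $\lambda_n(S(0))$. The second consists of positive numbers and contains every $z>\lambda_1(S(0))$, as we see by letting $s\to0$. Thus $u$ and $v$ are finite, and $u>0$.

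\begin{theorem}\label{thm:sandwich}
Let Assumption \ref{ass} hold, with $0<\beta<1$ and $0<t\le\sqrt r/2$. With probability at least $1-Ce^{-ct}$,
\[
u(r_+)\le\lambda_n(S_{4D})\le u(r_-),\qquad v(r_+)\le\lambda_1(S_{4D})\le v(r_-),
\]
and consequently $v(r_+)/u(r_-)\le\kappa(S_{4D})\le v(r_-)/u(r_+)$.
\end{theorem}

\begin{proof}
Let $z$ lie outside the spectra of $K$ and $S(0)$, and put
\[
E=(K-zI)^{-1},\qquad W=-\Sigma^{-1/2}(A+E)\Sigma^{-1/2}.
\]
For any positive definite $B'$, the two Schur complements of $\left(\begin{smallmatrix}-B'&I\\I&K-zI\end{smallmatrix}\right)$ are $B'^{-1}+K-zI$ and $-B'-E$. These therefore have the same nullity, and
\begin{equation}\label{eq:inertia}
n_+(B'^{-1}+K-zI)=n_+(K-zI)+n_+(-B'-E).
\end{equation}
For $B'=A$, $B(s)$ and $B$, the matrix $-B'-E$ is congruent to $W$, $W-sI$ and $W_r$ respectively, by \eqref{eq:model}. In particular $W$ is nonsingular. Also $F(s,z)=s+s\tr[\Sigma(B(s)+E)^{-1}]=F_W(s)$.

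For the smallest eigenvalue there are three cases.
\begin{itemize}
\item If $z>\lambda_n(S(0))$, then $z$ belongs to no $\mathcal U_\nu$, and $\lambda_n(S_{4D})<z$ always.
\item If $z<\lambda_n(S(0))$ and $n_+(W)=0$, then $n_+(K-zI)=n$ by \eqref{eq:inertia}. So $z$ is below the spectra of $S_{4D}$ and of every $S(s)$. Since $F_W(s)\ge s$, it belongs to every $\mathcal U_\nu$.
\item If $z<\lambda_n(S(0))$ and $n_+(W)>0$, then \eqref{eq:inertia} shows that $\lambda_n(S_{4D})>z$ exactly when $\tau_->r$. Likewise $\lambda_n(S(s))>z$ exactly when $s\in J_-$. So $z\in\mathcal U_\nu$ exactly when $\Phi_->\nu$.
\end{itemize}
Using \eqref{eq:use} in the third case, we obtain in all cases
\begin{align*}
z\in\mathcal U_{r_+}\ &\Rightarrow\ \PP(\lambda_n(S_{4D})\le z)\le Ce^{-ct},\\
z\notin\mathcal U_{r_-}\ &\Rightarrow\ \PP(\lambda_n(S_{4D})>z)\le Ce^{-ct}.
\end{align*}
Only finitely many $z$ were excluded, and $\mathcal U_{r_+}$ is open. We may thus let $z\uparrow u(r_+)$ in the first line and $z\downarrow u(r_-)$ in the second. This proves the bounds on $\lambda_n(S_{4D})$.

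For the largest eigenvalue the cases are as follows.
\begin{itemize}
\item If $z<\lambda_1(K)$, then $z$ belongs to no $\mathcal V_\nu$, and $\lambda_1(S_{4D})>z$ always.
\item If $z>\lambda_1(K)$ and $n_+(W)=0$, then $z>\lambda_1(S(0))\ge\lambda_1(S_{4D})$, and $z$ belongs to every $\mathcal V_\nu$.
\item If $z>\lambda_1(K)$ and $n_+(W)>0$, then $\lambda_1(S_{4D})\le z$ exactly when $\tau_+\le r$, and $\lambda_1(S(s))<z$ exactly when $s\in J_+$. So $z\in\mathcal V_\nu$ exactly when $\Phi_+<\nu$.
\end{itemize}
By \eqref{eq:use}, $\PP(\lambda_1(S_{4D})>z)\le Ce^{-ct}$ for $z\in\mathcal V_{r_-}$, and $\PP(\lambda_1(S_{4D})\le z)\le Ce^{-ct}$ for $z\notin\mathcal V_{r_+}$. Letting $z\downarrow v(r_-)$ and $z\uparrow v(r_+)$ finishes the proof.
\end{proof}

In Theorem \ref{thm:sandwich} the whole error is expressed as a change of $t\sqrt r$ in the number of samples. To turn it into a relative error, we show that a small rescaling of the covariance compensates for this change.

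\begin{notation}
Let
\[
\ell=\max\Big[1,\ \frac{\beta}{1-\beta}\lambda_1(B_0^{-1}B_1)\Big],
\]
so that $r\Sigma\preceq\ell A$. A superscript $[\gamma]$ refers to the system in which $B_0$, $B_1$ and $P_f$ are multiplied by $\gamma>0$, while $K$ is unchanged.
\end{notation}

\begin{lemma}\label{lem:scale}
Suppose that $0<\delta:=2t\sqrt{\ell/r}\le1$, and let $\theta=1+\delta$. Then
\[
\mathcal U_\nu\subset\mathcal U^{[1/\theta]}_{\nu+t\sqrt r}\quad(\nu\ge r/2),\qquad\mathcal V_\nu\subset\mathcal V^{[\theta]}_{\nu-t\sqrt r}\quad(\nu\ge r).
\]
\end{lemma}

\begin{proof}
Fix $z$ in $\mathcal U_\nu$ or $\mathcal V_\nu$, with a corresponding $s$, and write $F=F(s,z)$. For positive definite $X$, consider the symmetric matrix
\[
T(X)=(K-zI)\big(I+X(K-zI)\big)^{-1}=X^{-1}-X^{-1}(X^{-1}+K-zI)^{-1}X^{-1}.
\]
Its differential is $-T\,dX\,T$. So $T$ decreases along any increasing segment on which $X^{-1}+K-zI$ is nonsingular. By definition, $\tr[\Sigma T(B(s))]=F/s-1$.

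For the first inclusion put $\gamma=1/\theta$, $a=(1-\gamma)r/\ell$ and $s'=(s+a)/\gamma$. Then $B^{[\gamma]}(s')=\gamma A+(s+a)\Sigma\preceq B(s)$. Hence $z<\lambda_n(X^{-1}+K)$ on the segment between these two matrices, and
\begin{align*}
F^{[\gamma]}(s',z)&\ge s'+(s+a)(F/s-1)=F+aF/s+(1-\gamma)s'\\
&\ge F+(1-\gamma)\Big(\frac{rF}{\ell s}+s\Big)\ge F+2(1-\gamma)\sqrt{rF/\ell}.
\end{align*}
Since $1-\gamma\ge\delta/2$ and $F>\nu\ge r/2$, the last term is at least $2t\sqrt F\ge t\sqrt r$.

For the second inclusion, $T(B(s))$ is positive definite, so $F>0$. Put $a=\min[\delta r/\ell,s/2]$ and $s'=(s-a)/\theta\ge s/4$. Then $B^{[\theta]}(s')=\theta A+(s-a)\Sigma\succeq B(s)$. Hence $z>\lambda_1(X^{-1}+K)$ on the segment between these matrices, and
\[
F^{[\theta]}(s',z)\le s'+(s-a)(F/s-1)\le F-aF/s-\delta s/4.
\]
If $F\le r/2$ or $a=s/2$, this is less than $\nu/2\le\nu-t\sqrt r$. Otherwise the inequality of arithmetic and geometric means bounds it by $F-\delta\sqrt{rF/\ell}=F-2t\sqrt F<\nu-t\sqrt r$.
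\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, with $0<\beta<1$. Let $t>0$ be such that $\delta=2t\sqrt{\ell/(m-1)}\le1$. With probability at least $1-Ce^{-ct}$,
\[
\frac1{(1+\delta)^2}\,\frac{v(m-1)}{u(m-1)}\ \le\ \kappa(S_{4D})\ \le\ (1+\delta)^2\,\frac{v(m-1)}{u(m-1)}.
\]
\end{theorem}

\begin{proof}
Let $\theta=1+\delta$. Rescaling does not change $\ell$, so Lemma \ref{lem:scale} applies to the rescaled systems too. It gives $\mathcal U^{[\theta]}_{r_-}\subset\mathcal U_r\subset\mathcal U^{[1/\theta]}_{r_+}$ and $\mathcal V^{[1/\theta]}_{r_+}\subset\mathcal V_r\subset\mathcal V^{[\theta]}_{r_-}$. Hence
\[
u^{[\theta]}(r_-)\le u(r)\le u^{[1/\theta]}(r_+),\qquad v^{[\theta]}(r_-)\le v(r)\le v^{[1/\theta]}(r_+).
\]
Since $S_{4D}^{[\gamma]}=(\gamma B)^{-1}+K$, we also have
\[
\theta^{-1}S_{4D}^{[1/\theta]}\preceq S_{4D}\preceq\theta S_{4D}^{[\theta]}.
\]
Apply the lower bounds of Theorem \ref{thm:sandwich} on the left and its upper bounds on the right. With the stated probability, both $\lambda_n(S_{4D})/u(r)$ and $\lambda_1(S_{4D})/v(r)$ lie in $[1/\theta,\theta]$. Taking the ratio proves the theorem.
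\end{proof}

The parameter $\ell$ compares $B_1$ with $B_0$, and does not involve $K$ or the conditioning of $B_0$. For example, if $B_1=B_0$ and $\beta\le1/2$, then $\ell=1$.

\subsection{Conditioning of the Hessian Preconditioned with CVT}

We now allow $0\le\beta\le1$ and exclude the trivial case $K=0$.

\begin{definition}\label{def:w}
For $s>0$ and $z>\lambda_1(B(s)K)$, let
\[
F_P(s,z)=s-s\tr\big[\Sigma K(zI-B(s)K)^{-1}\big].
\]
For $\nu>0$, let $w(\nu)$ be the infimum of $z$ over all such pairs $(s,z)$ with $F_P(s,z)>\nu$.
\end{definition}

\begin{theorem}\label{thm:cvt}
Let Assumption \ref{ass} hold, with $K\ne0$, $0\le\beta\le1$ and $0<t\le\sqrt{m-1}/2$. With probability at least $1-Ce^{-ct}$,
\[
\big|\kappa(S_{P4D})-1-w(m-1)\big|\le\frac{t}{\sqrt{m-1}}\,w(m-1).
\]
Moreover, with $\Lambda=\lambda_1\big(((1-\beta)B_0+\beta B_1)K\big)$ and $\Omega=\beta\tr(B_1K)/(m-1)$,
\begin{equation}\label{eq:simple}
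\max[\Lambda,\Omega]\le w(m-1)\le(\sqrt\Lambda+\sqrt\Omega)^2.
\end{equation}
\end{theorem}

\begin{proof}
If $\beta=0$, then $w(\nu)=\lambda_1(B_0K)$ and both claims are immediate. Otherwise write $K=QQ^T$ with $Q$ of full column rank. Put $\tilde A=Q^TAQ$ and $\tilde\Sigma=Q^T\Sigma Q$, the latter being positive definite. Then $\lambda_1(BK)=\lambda_1(Q^TBQ)$, and $Q^TBQ$ has the form \eqref{eq:model} with $\tilde A$, $\tilde\Sigma$ and the standard Gaussian vectors $\tilde\Sigma^{-1/2}Q^T\Sigma^{1/2}g_j$. Also
\[
F_P(s,z)=s-s\tr\big[\tilde\Sigma(zI-\tilde A-s\tilde\Sigma)^{-1}\big].
\]
Both $\lambda_1(BK)$ and $w(\nu)$ are at least $\lambda_1(\tilde A)$. For $z>\lambda_1(\tilde A)$, the matrix $W=\tilde\Sigma^{-1/2}(zI-\tilde A)\tilde\Sigma^{-1/2}$ is positive definite. We have $\lambda_1(BK)<z$ exactly when $\tau_->r$. We have $\lambda_1(B(s)K)<z$ exactly when $s\in J_-$, and then $F_P(s,z)=F_W(s)$. Using \eqref{eq:use} and taking limits in $z$ as before, we obtain
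\[
w(r_-)\le\lambda_1(BK)\le w(r_+)
\]
with probability at least $1-Ce^{-ct}$.

For $\theta\ge1$ we have $\theta zI-\tilde A-\theta s\tilde\Sigma\succeq\theta(zI-\tilde A-s\tilde\Sigma)$. The trace term is nonnegative, so $F_P(\theta s,\theta z)\ge\theta F_P(s,z)$ and $w(\theta\nu)\le\theta w(\nu)$. It follows that $w(r_+)\le(r_+/r)w(r)$ and $w(r_-)\ge(r_-/r)w(r)$. With \eqref{eq:kp}, this proves the first claim.

If $F_P(s,z)>r$, then $s>r$ and hence $z>\Lambda$. Also $F_P(s,z)\le s(1-\Omega/z)$, so $z>\Omega$. Conversely, take $s=\theta r$ with $\theta>1$, so that $\lambda_1(B(s)K)\le\theta\Lambda$. For $z>\theta\Lambda+\theta\Omega/(\theta-1)$ we get
\[
F_P(s,z)\ge\theta r\Big(1-\frac{\Omega}{z-\theta\Lambda}\Big)>r.
\]
Minimising this threshold over $\theta$ gives \eqref{eq:simple}.
\end{proof}

Inequality \eqref{eq:simple} separates the contributions to within a factor of four. The term $\Lambda$ is the value for an infinite ensemble and records where the observations are placed. The term $\Omega$ is the cost of sampling. In 3D-Var, with $p$ direct observations, $\hat R=\sigma_R^2I$ and $B_1$ of constant variance $\sigma_1^2$, it equals $\beta p\sigma_1^2/((m-1)\sigma_R^2)$.

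On numerical evidence, \cite{sln} proposes the switching point of the upper bound in \eqref{eq:old3} as the weight giving the best conditioning. Theorem \ref{thm:cvt} provides a rule with a guarantee. We write $w_\beta$ for $w(m-1)$ at weight $\beta$.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold, with $K\ne0$ and $1\le t\le\sqrt r/2$. With probability at least $1-C\sqrt r\,e^{-ct}$,
\[
|\kappa(S_{P4D})-1-w_\beta|\le Ct\,w_\beta/\sqrt r\qquad\text{for all }\beta\in[0,1].
\]
On this event, if $t/\sqrt r$ is sufficiently small, any minimiser of $w_\beta$ minimises $\kappa(S_{P4D})$ to within a factor $1+O(t/\sqrt r)$.
\end{corollary}

\begin{proof}
For $x\in[0,1]$, let $\phi(x)$ be the value of $\lambda_1(BK)$ for the covariance $(1-x)B_0/w_0+xP_f/w_1$, and let $\omega(x)$ be the corresponding value of $w(r)$. Both $\lambda_1(BK)$ and $w(r)$ scale linearly with the covariance, so it suffices to compare $\phi$ with $\omega$. Put $\epsilon=t/\sqrt r$ and $\mathcal E_x=\{|\phi(x)-\omega(x)|\le\epsilon\omega(x)\}$. By Theorem \ref{thm:cvt}, each $\mathcal E_x$ fails with probability at most $Ce^{-ct}$. We may assume that this is below $1/3$, since otherwise the claim is vacuous after enlarging $C$.

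We have $\phi(0)=\omega(1)=1$. On $\mathcal E_1$, Weyl's inequalities show that $1/4\le\phi\le3/2$ and that $\phi$ has Lipschitz constant at most $3/2$. Let $|x-x'|\le r^{-1/2}$. Evaluating at a point of the nonempty event $\mathcal E_1\cap\mathcal E_x\cap\mathcal E_{x'}$ gives the deterministic bounds
\[
1/6\le\omega(x)\le3,\qquad|\omega(x)-\omega(x')|\le8\epsilon.
\]
Now intersect the events $\mathcal E_{x'}$ over a grid that contains $1$, has spacing at most $r^{-1/2}$ and has at most $\sqrt r+2$ points. On this intersection $|\phi(x)-\omega(x)|\le13\epsilon\le78\epsilon\,\omega(x)$ for every $x$. The last assertion follows by comparing any weight with the minimiser.
\end{proof}

\section{Case Studies}

\subsection{A Comparison with the Spectral Bounds}

Take $B_0=B_1=I_n$ and $\beta=1/2$. Observe $p<n$ coordinates with independent errors of unit variance, so that $K$ is a projection of rank $p$. We have $\lambda_1(P_f)\ge\tr(P_f)/r$, and $\tr P_f$ is distributed as $\chi^2_{nr}/r$. With high probability the upper bounds \eqref{eq:old1} and \eqref{eq:old2} are therefore at least of order $n/m$.

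For the unpreconditioned Hessian, choose $s=5r$ and $z=1/13$ in Definition \ref{def:uv}. Then $B(s)=3I$, $z<\lambda_n(S(s))=1/3$, and
\[
F(s,z)=5r+\frac{30}{49}\,p-\frac14(n-p).
\]
If $p\ge n/2$, this exceeds $r_+$, so $u(r_+)\ge1/13$. Also $\lambda_1(S_{4D})\le\lambda_1(S(0))=3$. Theorem \ref{thm:sandwich} with $t=\sqrt r/2$ gives
\[
\kappa(S_{4D})\le39\quad\text{with probability at least }1-Ce^{-c\sqrt m},
\]
however large $n/m$ may be.

For the preconditioned Hessian the matrix $W$ is $\mu I_p$ with $\mu=r(2z-1)$, and $\Phi_-=(\sqrt\mu-\sqrt p)^2$ when $\mu\ge p$. Hence
\[
w(r)=\tfrac12+\tfrac12\big(1+\sqrt{p/r}\big)^2,
\]
in agreement with the classical Marchenko--Pastur edge. This value depends on $p$ and $m$ but not on $n$. For large $n$, the lower bound in \eqref{eq:old3} thus fails for typical Gaussian ensembles as well.

\subsection{Sharpness of the Error Terms}

If $n=1$ and $\beta=1$, then $\kappa(S_{P4D})-1$ is a multiple of $\chi^2_r/r$. If $K=0$, $\beta=1/2$, $B_0=I_2$ and $B_1=\operatorname{diag}(1,\epsilon)$, then $\ell=1$ and $\kappa(S_{4D})\to1+\chi_r^2/r$ as $\epsilon\to0$. These variables have relative fluctuations of order $r^{-1/2}$. No deterministic formula can therefore improve the power of $m$ in Theorems \ref{thm:main} and \ref{thm:cvt}.

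Next take $K=0$, $B_0=B_1=I_n$ and $n=r$, and let $\beta\to1$. Then $\kappa(S_{4D})$ tends to the squared condition number of a square Gaussian matrix. Divided by $r^2$, this has a nondegenerate limiting distribution \cite{edelman}. So $\ell$ cannot be removed from Theorem \ref{thm:main}, although we do not claim that its power is optimal.

\section{Summary}

For independent Gaussian ensembles without localisation, and a fixed observation term, we have proved the following.
\begin{itemize}
\item For $0<\beta<1$ and $m\gg\ell$, the unpreconditioned condition number is $v(m-1)/u(m-1)$ up to a relative error $O(\sqrt{\ell/m})$, with high probability. The two-sided bounds of Theorem \ref{thm:sandwich} hold for every $\ell$.
\item With CVT the condition number is $1+w(m-1)$ up to a relative error $O(m^{-1/2})$, with high probability. Minimising $w$ over $\beta$ gives asymptotically optimal conditioning as $m\to\infty$.
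\item The constants do not depend on the state dimension or the observations, and the power of $m$ is optimal.
\end{itemize}
For arbitrary ensembles we have only the spectral bounds of Proposition \ref{prop}. The quantities $u,v,w$ need no sampling, but they require $B_1$ and traces of matrix inverses, and we have not studied the cost of computing them. Matching bounds for localised or dependent ensembles are not covered by this work.

\end{document}
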